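# DAMPED LONG STEPS FOR MONOTONE VARIATIONAL INEQUALITIES: A STATIONARY METHOD WITH OPTIMAL LAST-ITERATE GAP ON BOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For Lipschitz monotone variational inequalities, He and Xu proposed the motion equation $\dot u=P_\Omega[u-\alpha d]-u$, where $d$ is a convex combination of two descent directions and the step $\alpha$ is short. We ask what a long step does. With their test vector and a positive weight on the second direction, every sufficiently long step admits an affine problem with a periodic track. If the test vector is suitably damped, the Euler scheme with time step $1/\alpha$ converges for every $\alpha\ge1$, provided that a solution exists and the second direction has weight at least $1/\alpha$. On a set of diameter $D$, letting the current point determine the damping gives a stationary method whose last iterate has gap $O(LD^2/k)$, the optimal order, after an initial phase that is at most logarithmic in the initial gap. It needs two evaluations of the mapping and two scalar searches per iteration. It keeps no average, anchor, momentum or iteration counter.

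**Key words:** *variational inequality, monotone, contraction method, continuous model, last iterate*

**Mathematics Subject Classification:** *90C25, 90C33, 65K15*

## 1 Introduction

Consider a nonempty closed convex set $\Omega\subset\Re^n$ and a mapping $F:\Omega\to\Re^n$. We seek $u^*\in\Omega$ with

$$\mathrm{VI}(\Omega,F)\qquad (u-u^*)^TF(u^*)\ge0,\qquad\forall u\in\Omega. \tag{1.1}$$

Our standing assumptions are that $F$ is monotone and $L$-Lipschitz on $\Omega$, and that the solution set $\Omega^*$ is nonempty. We fix $\beta>0$ and $\nu\in(0,1)$ with $\beta L\le\nu$, and write $\sigma=1-\nu^2$.

In the framework of He and Xu [10, Section 6.2], the test vector

$$\tilde u=P_\Omega[u-\beta F(u)] \tag{1.2}$$

provides the directions

$$d_1=(u-\tilde u)-\beta(F(u)-F(\tilde u)),\qquad d_2=\beta F(\tilde u),\qquad d(u,\tilde u)=(1-t)d_1+td_2, \tag{1.3}$$

where $t\in[0,1]$. They use $d$ in discrete methods and in the continuous model

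$$\dot u=P_\Omega[u-\alpha d(u,\tilde u)]-u. \tag{1.4}$$

Their analysis of (1.4) requires $\alpha<2(1-\nu)/(1+\nu)^2$. When $\Omega=\Re^n$, however, $\alpha$ only rescales time. The Euler scheme

$$u^+=u+h\big(P_\Omega[u-\alpha d(u,\tilde u)]-u\big),\qquad h=1/\alpha\le1, \tag{1.5}$$

is then the same for all $\alpha$. A long step therefore acts only through the constraint set. Does it do harm, and can it be useful?

We answer this question, measuring accuracy by the gap function $G(u)=\sup_{q\in\Omega}F(u)^T(u-q)$.

- With the test vector (1.2) and any $t>0$, both (1.4) and (1.5) can fail for every sufficiently large $\alpha$ (Theorem 3.1).
- If the test vector is also produced by a damped long step, (1.5) converges for every $\alpha\ge1$ and every $t\in[1/\alpha,1]$ (Theorem 5.1).
- If $\Omega$ has finite diameter $D$, the damping can be determined by the current point. For $t=1$ this gives a single map of $\Omega$ into itself, using two values of $F$, all of whose orbits satisfy $G(u^{k+1})\le42LD^2/k$ for $k\ge14$. Every $t>0$ gives the same order after an initial phase (Theorem 6.1). The weight $t=0$ does not (Proposition 6.2).

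The third statement is the main result. For the extragradient method, the last-iterate gap has exact worst-case order $k^{-1/2}$ [4, 9]. The discrete methods of [10] do no better (Section 7). The optimal order $1/k$ has been reached by averaging, for a weaker gap function [3, 14], and at the last iterate by anchoring [5, 19] or momentum [15]. These methods carry additional vectors from one iteration to the next, usually with coefficients that depend on $k$. We know of no earlier method that reaches this order by iterating one fixed self-map of $\Omega$ with a bounded number of evaluations of $F$.

Section 2 collects basic facts and Section 3 constructs the periodic tracks. Section 4 introduces a framework of damped methods. Sections 5 and 6 treat prescribed and self-adjusting damping. Section 7 discusses related methods, and Section 8 concludes.

Superscripts count iterations and $\|\cdot\|$ is the Euclidean norm. A superscript $+$ marks a quantity at the next iterate.

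## 2 Some Preliminaries

For a nonempty closed convex set $C$ and a point $p\in C$, the projection $P_C$ is characterized by

$$p=P_C[v]\quad\Longleftrightarrow\quad(v-p)^T(q-p)\le0,\quad\forall q\in C. \tag{2.1}$$

Consequently, for any $a>0$, a point $u$ solves (1.1) exactly when $u=P_\Omega[u-aF(u)]$. Translation and scaling give

$$P_{h(\Omega-u)}[-g]=h\big(P_\Omega[u-g/h]-u\big),\qquad h>0. \tag{2.2}$$

Thus (1.5) is a projected step of unit length on the set $u+h(\Omega-u)$, a copy of $\Omega$ shrunk toward $u$.

When $\Omega$ is bounded, $G$ is continuous and nonnegative on $\Omega$ and vanishes exactly on $\Omega^*$. By compactness, $G(u^k)\to0$ then implies $\mathrm{dist}(u^k,\Omega^*)\to0$.

## 3 Periodic Tracks of the Continuous Model

We first show that some restriction on $\alpha$ is needed in the original model.

**Theorem 3.1.** *Let $t\in(0,1]$, $\nu\in(0,1)$ and $\beta=1$, and use the test vector (1.2). For every sufficiently large $\alpha$ there are a compact convex set $\Omega\subset\Re^5$ and an affine monotone $F$ with $L\le\nu$ such that (1.4) has a periodic track in $\Omega$ at constant positive distance from $\Omega^*$. There is also such a problem for which an orbit of (1.5) stays at constant positive distance from $\Omega^*$.*

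*Proof.* Identify $\Re^5$ with $\mathbb C^2\times\Re$, and write $\langle x,x'\rangle=x_1\overline{x'_1}+x_2\overline{x'_2}$. For small $\epsilon>0$ put

$$S=\begin{pmatrix}-3\mathrm it^2\epsilon^2&\epsilon\\-\epsilon&0\end{pmatrix},\qquad x=(1,t\epsilon),$$

$$\tilde x=(1-t\epsilon^2+3\mathrm it^2\epsilon^2,\,0),\qquad a=(0,(1+t)\epsilon),\qquad v=S\tilde x+(1-t)a.$$

The matrix $S$ is skew-Hermitian, $x-Sx=\tilde x+a$, and $\langle a,\tilde x\rangle=0$. As $\epsilon\to0$,

$$-\epsilon^{-2}\langle v,x\rangle\to t^3+3\mathrm it^2,\qquad\epsilon^{-2}|\langle v,\tilde x\rangle|\to3t^2,\qquad\epsilon^{-2}\langle a,x\rangle=t(1+t).$$

Write $-\langle v,x\rangle=\kappa\zeta$ with $\kappa>0$ and $\operatorname{Re}\zeta=1$, so that $\zeta\to1+3\mathrm i/t$. We fix $\epsilon$ so small that $\|S\|\le\nu$, $|\zeta|>1$ and

$$|\langle v,\tilde x\rangle|+t|\zeta|\langle a,x\rangle<\kappa|\zeta|^2. \tag{3.1}$$

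This is possible. After division by $t\epsilon^2$, the limit of (3.1) reads $3t+(1+t)R<R^2$ with $R=\sqrt{t^2+9}>3$, and $3t+(1+t)R<3R$.

Let $h=1/\alpha$. Choose a positive multiple $\zeta_h$ of $\langle hx-v,x\rangle$ such that

$$\operatorname{Re}\zeta_h=1\ \text{ for (1.4)},\qquad 2(\operatorname{Re}\zeta_h-1)+h|\zeta_h-1|^2=0\ \text{ for (1.5)}.$$

The second condition means $|1-h+h\zeta_h|=1$. In both cases the implicit function theorem gives such a $\zeta_h$ for small $h$, with $\zeta_h\to\zeta$ as $h\to0$.

Put $p=\zeta_hx$ and $b=h(x-p)-v$. The number $\langle b,p\rangle=\overline{\zeta_h}\langle hx-v,x\rangle-h\|p\|^2$ is real and tends to $\kappa|\zeta|^2$, while $b\to-v$. Hence, for small $h$, we have $|\zeta_h|>1$, and by (3.1) we can define $\ell>0$ by

$$\ell^2=\langle b,p\rangle-|\langle b,\tilde x\rangle|-t|\langle a,p\rangle|. \tag{3.2}$$

Let $\chi=\ell+|\langle a,p\rangle|/\ell$ and $F(x',y')=(Sx',\chi)$. Let $\Omega$ be the convex hull of the upper circle $\{(e^{\mathrm i\phi}p,\ell)\}_\phi$ and the lower circle $\{(e^{\mathrm i\phi}\tilde x,0)\}_\phi$. The point $u=(x,\ell)$ lies in $\Omega$ because $|\zeta_h|>1$. To identify a projection onto $\Omega$, it suffices to check (2.1) on the two circles.

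First, $u-F(u)-(\tilde x,0)=(a,\ell-\chi)$. Its real inner product with $q-(\tilde x,0)$ is zero on the lower circle. On the upper circle it is at most $|\langle a,p\rangle|+(\ell-\chi)\ell=0$. Therefore $\tilde u=(\tilde x,0)$, and

$$d(u,\tilde u)=(v,\chi'),\qquad\chi'=\ell+t|\langle a,p\rangle|/\ell.$$

Next, $u-\alpha d-(p,\ell)=\alpha(b,-\chi')$. The real inner product of $(b,-\chi')$ with $q-(p,\ell)$ is nonpositive on the upper circle, since $\langle b,p\rangle>0$. On the lower circle it is at most $|\langle b,\tilde x\rangle|-\langle b,p\rangle+\chi'\ell$, which is zero by (3.2). Thus

$$P_\Omega[u-\alpha d]-u=((\zeta_h-1)x,0).$$

The rotations $(x',y')\mapsto(e^{\mathrm i\phi}x',y')$ preserve $\Omega$ and commute with $F$. So $\tau\mapsto(e^{(\zeta_h-1)\tau}x,\ell)$ is a periodic track of (1.4) in the first case, and $((1-h+h\zeta_h)^kx,\ell)$ is an orbit of (1.5) in the second. Both consist of rotations of $u$. The set $\Omega^*$ is closed and rotation invariant, and $u\notin\Omega^*$ because $\tilde u\ne u$. The assertion follows. □

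## 4 General Framework of the Damped Methods

In (1.2) and (1.5), the prediction and the correction use different sets. We now take both on the same set, and we add one coordinate that puts a price on the damping factor.

Let $\Omega=\Omega_1\times\cdots\times\Omega_m$ with $\Omega_i\subset\Re^{n_i}$. The choice $m=1$ is always available. Fix $h\in(0,1]$, $t\in[0,1]$ and numbers $\rho_i\ge0$, where $\rho_i>0$ is allowed only if $\Omega_i$ is bounded.

**Definition 4.1.** For $u\in\Omega$, the *pyramid* of block $i$ is

$$C_i(u)=\{\xi\,(q-u_i,\rho_i)\mid q\in\Omega_i,\ 0\le\xi\le h\}\subset\Re^{n_i+1}.$$

We call $\xi$ the *level* of the point $\xi(q-u_i,\rho_i)$. If $\rho_i=0$, then $C_i(u)=h(\Omega_i-u_i)\times\{0\}$, and we represent every point with level $h$.

Each pyramid is closed and convex and contains $0$. We identify $x\in\Re^{n_i}$ with $(x,0)$. The first $n_i$ components of $Y_i$ and $Z_i$ are denoted by $y_i$ and $z_i$.

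> **The Damped Framework**
>
> Given $u\in\Omega$, carry out each of the following steps for all blocks $i$.
>
> 1. With $g=\beta F(u)$, set
> $$Y_i=P_{C_i(u)}[-g_i],\qquad\tilde u_i=u_i+y_i. \tag{4.1a}$$
> 2. With $\tilde g=\beta F(\tilde u)$, set
> $$Z_i=P_{C_i(u)}\big[-(1-t)(\tilde g_i-g_i-Y_i)-t\tilde g_i\big],\qquad u_i^+=u_i+z_i. \tag{4.1b}$$

Both $\tilde u$ and $u^+$ lie in $\Omega$. The first $n_i$ components of the vector projected in (4.1b) form block $i$ of $-d(u,\tilde u)$, with $d$ as in (1.3).

For $\rho_i>0$, the level of $P_{C_i(u)}[(a,a')]$ minimizes the strongly convex scalar function

$$\xi\mapsto\mathrm{dist}^2\big(a,\xi(\Omega_i-u_i)\big)+(\rho_i\xi-a')^2$$

on $[0,h]$. This scalar search uses projections onto $\Omega_i$ and no values of $F$. If the minimizer $\xi$ is positive, the displacement is $\xi(P_{\Omega_i}[u_i+a/\xi]-u_i)$ by (2.2). It again has the form (1.5), with $\alpha=1/\xi$.

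Our energy function is

$$W(u)=\sum_iw_i(u),\qquad w_i(u)=\max_{X\in C_i(u)}\Big\{-g_i^TX-\tfrac12\|X\|^2\Big\}\ge0. \tag{4.2}$$

The maximum is attained at $Y_i$. Put $g^+=\beta F(u^+)$, $e=\tilde g-g^+$ and $Y_i^+=P_{C_i(u^+)}[-g_i^+]$. Let $\xi_i$ be the level of $Y_i^+$ and $\eta_i$ the level of $Z_i$.

Until the end of the next proof we work in one block and omit its index. Define

$$N=-g-Y,\qquad M=-\tilde g-(1-t)N-Z,\qquad Q=M+(1-t)N=-\tilde g-Z.$$

The vectors $N$ and $M$ are the residuals of the projections (4.1a) and (4.1b). By (2.1) and $0\in C(u)$, the numbers

$$s=N^T(Y-Z),\qquad\Gamma=M^TZ+(1-t)N^TY,\qquad B=\Gamma+\xi s$$

are nonnegative, and

$$Q^TX\le\Gamma\quad\forall X\in C(u),\qquad Q^TZ=\Gamma-(1-t)s. \tag{4.3}$$

**Lemma 4.2.** *If $h\le t\le1$, then in each block*

$$w-w^+\ge(g^+-g)^Tz+\tfrac12\big(\|Z-Y\|^2-\|e\|^2\big)+\xi(B+\rho^2\eta^2), \tag{4.4}$$

$$w^+\le\tfrac12\|Z+e\|^2+(1-\xi)B. \tag{4.5}$$

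*Moreover, $w^+=\frac12\|Y^+\|^2$ whenever $\xi<h$.*

*Proof.* Write $Y^+=\xi(q-u^+,\rho)$. Then $Y^++\xi z=\xi(q-u,\rho)\in C(u)$. The last component of $Q$ is $-\rho\eta$, so $Q^Tz=Q^TZ+\rho^2\eta^2$. By (4.3),

$$Q^TY^+\le\Gamma-\xi Q^Tz=(1-\xi)\Gamma+\xi(1-t)s-\xi\rho^2\eta^2.$$

Since $-g^+=Q+Z+e$, it follows that

$$\begin{aligned}w^+&=Q^TY^++(Z+e)^TY^+-\tfrac12\|Y^+\|^2\\&\le\tfrac12\|Z+e\|^2+(1-\xi)\Gamma+\xi(1-t)s-\xi\rho^2\eta^2.\end{aligned} \tag{4.6}$$

As $1-t\le1-\xi$, this gives (4.5).

From $-g=Y+N$ we obtain

$$w=\tfrac12\|Y\|^2+N^TY=-g^TZ-\tfrac12\|Z\|^2+\tfrac12\|Z-Y\|^2+s.$$

Substituting $-g=(g^+-g)+Q+Z+e$ and using (4.3), we get the identity

$$w=(g^+-g)^Tz+\tfrac12\|Z+e\|^2+\tfrac12\big(\|Z-Y\|^2-\|e\|^2\big)+\Gamma+ts. \tag{4.7}$$

Subtract (4.6) from (4.7). Because $\xi\le h\le t$, the coefficient of $s$ is $t-\xi(1-t)\ge t^2\ge\xi^2$. This proves (4.4).

If $\xi<h$, then $(1\pm\epsilon)Y^+\in C(u^+)$ for small $\epsilon>0$. By (2.1), $(g^++Y^+)^TY^+=0$, and so $w^+=\frac12\|Y^+\|^2$. □

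The blocks interact only through the monotonicity and Lipschitz continuity of $F$, which we use now.

**Lemma 4.3.** *If $h\le t\le1$, then*

$$W-W^+\ge\frac{\sigma}{2\nu^2}\|e\|^2+\sum_i\xi_iB_i+\sum_i\xi_i\rho_i^2\eta_i^2, \tag{4.8}$$

$$\sigma\sum_i\xi_iw_i^+\le\frac{\sigma}{2\nu^2}\|e\|^2+\sum_i\xi_iB_i+\frac12\sum_i\xi_i\|Z_i\|^2. \tag{4.9}$$

*Proof.* We have $(g^+-g)^T(u^+-u)\ge0$ and

$$\|e\|^2\le\nu^2\|u^+-\tilde u\|^2\le\nu^2\sum_i\|Z_i-Y_i\|^2.$$

Summing (4.4) over the blocks gives (4.8). Since $\sigma+\nu^2=1$, convexity gives $\|Z_i+e_i\|^2\le\|Z_i\|^2/\sigma+\|e_i\|^2/\nu^2$. Insert this in (4.5), multiply by $\sigma\xi_i$ and sum, using $\sigma,\xi_i\le1$. This gives (4.9). □

## 5 The Methods with Prescribed Damping

In this section $m=1$, $\rho_1=0$ and $\alpha=1/h$, so all levels equal $h$. By (2.2), the framework becomes

$$\tilde u=u+h\big(P_\Omega[u-\alpha\beta F(u)]-u\big),\qquad u^+=u+h\big(P_\Omega[u-\alpha d(u,\tilde u)]-u\big). \tag{5.1}$$

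This is (1.5) with a different test vector. It costs two projections and two values of $F$. The first theorem allows $\Omega$ to be unbounded.

**Theorem 5.1.** *Let $\alpha\ge1$ and $1/\alpha\le t\le1$. For $u^*\in\Omega^*$ put*

$$E(u)=\|u-u^*\|^2+2\alpha(\alpha-1)W(u).$$

*Then (5.1) satisfies*

$$E(u^+)\le E(u)-\sigma\|u-\tilde u\|^2, \tag{5.2}$$

*and its iterates converge to a solution from every $u^0\in\Omega$.*

*Proof.* Since $h(u^*-u)\in C(u)$, (4.3) gives $Q^T(u^*-u)\le\alpha\Gamma$. Monotonicity and (1.1) give $\tilde g^T(\tilde u-u^*)\ge0$, that is, $\tilde g^T(u^*-u)\le\tilde g^Ty$. As $z=-\tilde g-Q$,

$$z^T(u-u^*)\le(\alpha-1)\Gamma+\Gamma+\tilde g^Ty.$$

By (4.3), $\Gamma\le Q^Tz+s$, where $s=(g+y)^T(z-y)$. Hence

$$\Gamma+\tilde g^Ty\le(g-\tilde g)^T(z-y)+y^T(z-y)-\|z\|^2.$$

Combining the two inequalities,

$$\begin{aligned}\|u^+-u^*\|^2-\|u-u^*\|^2&\le2(\alpha-1)\Gamma+2(g-\tilde g)^T(z-y)-\|z-y\|^2-\|y\|^2\\&\le2(\alpha-1)\Gamma+\|g-\tilde g\|^2-\|y\|^2\\&\le2(\alpha-1)\Gamma-\sigma\|y\|^2.\end{aligned}$$

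By (4.8), $\Gamma\le\alpha(W-W^+)$. This proves (5.2).

Since $W\ge0$, the iterates are bounded and $y^k=\tilde u^k-u^k\to0$. Hence $W(u^k)=-(g^k)^Ty^k-\frac12\|y^k\|^2\to0$. Any cluster point $u^\infty$ satisfies $u^\infty=P_\Omega[u^\infty-\alpha\beta F(u^\infty)]$ and is a solution. With $u^*=u^\infty$, the nonincreasing sequence $E(u^k)$ has a subsequence tending to zero. Thus $u^k\to u^\infty$. □

On a bounded set, a long step drives the gap geometrically down to a level of order $1/\alpha$.

**Theorem 5.2.** *Let $\operatorname{diam}\Omega\le D$ and $0<t\le1$. For fixed $\alpha\ge1/t$, the iterates of (5.1) satisfy*

$$G(u^k)\le\Big(1+\frac\sigma\alpha\Big)^{-k}G(u^0)+\frac{D^2}{\sigma\alpha\beta}. \tag{5.3}$$

*If iteration $k$ uses $\alpha_k=\sigma(k+j_0)/2$, where $j_0=2/(\sigma t)$, then*

$$G(u^k)\le\frac{3j_0^2}{2(k+j_0)^2}\,G(u^0)+\frac{6D^2}{\sigma^2\beta(k+j_0)}. \tag{5.4}$$

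*Proof.* Lemma 4.3 and $\|z\|\le hD$ give $(1+\sigma h)W^+\le W+\frac12h^3D^2$. Put

$$\Theta(u,h)=\frac{W(u)}h+\frac{hD^2}2=\max_{q\in\Omega}\Big\{\beta F(u)^T(u-q)+\frac h2\big(D^2-\|q-u\|^2\big)\Big\}.$$

This function is nondecreasing in $h$, it satisfies $\beta G\le\Theta\le\beta G+hD^2/2$, and

$$(1+\sigma h)\,\Theta(u^+,h)\le\Theta(u,h)+h^2D^2. \tag{5.5}$$

For fixed $h$, (5.5) reads $(1+\sigma h)(\Theta^+-hD^2/\sigma)\le\Theta-hD^2/\sigma$. Iterating gives (5.3).

For the schedule, $h_k=1/\alpha_k$ decreases from $h_0=t$. Put $\Theta_k=\Theta(u^k,h_k)$ and $j=k+j_0\ge2$. Multiplying (5.5) by $j(j+1)$, we get

$$(j+1)(j+2)\Theta_{k+1}\le j(j+1)\Theta_k+6D^2/\sigma^2.$$

Summation, together with $j_0(j_0+1)\Theta_0\le\frac32j_0^2\beta G(u^0)+\frac{3}{2\sigma}j_0D^2$, gives (5.4). □

## 6 The Stationary Method

### 6.1 The Optimal Rate

The schedule in (5.4) still needs a counter. With $\rho_i>0$, the projections choose the levels themselves, and all parameters of (4.1) can stay constant.

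**Theorem 6.1.** *Let each $\Omega_i$ have diameter at most $D_i>0$, and put $D^2=\sum_iD_i^2$. Let $0<h\le t\le1$, $0<\lambda\le1$, $\rho_i=\lambda D_i$ and $c=\lambda^2\sigma$. For every $u^0\in\Omega$, the iterates of (4.1) satisfy*

$$G(u^k)\le\frac{16D^2}{c\beta k}\qquad\text{for all }\ k\ge\frac8{ch}\max\Big\{1,\ \ln\frac{\beta G(u^0)}{hD^2}\Big\}. \tag{6.1}$$

*If $h=t=1$, then also $G(u^{k+1})\le16D^2/(c\beta k)$ for all $k\ge9/c$, whatever the value of $G(u^0)$.*

*Proof.* A point $X$ of level $\xi$ in a pyramid of block $i$ satisfies

$$\tfrac12\|X\|^2\le\xi^2D_i^2. \tag{6.2}$$

In particular $\frac12\lambda^2\|Z_i\|^2\le\rho_i^2\eta_i^2$. Multiplying (4.9) by $\lambda^2$ and comparing with (4.8), we obtain

$$W-W^+\ge c\sum_i\xi_iw_i^+. \tag{6.3}$$

We next bound the levels from below. Put $r=\sqrt W/D$ and $r_+=\sqrt{W^+}/D$, and suppose $r_+>0$. Consider the blocks with $w_i^+>0$. They have $\xi_i>0$. By Lemma 4.2 and (6.2), either $\xi_i=h$ or $w_i^+\le\xi_i^2D_i^2$. Summing over these blocks,

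$$\sum_i\frac{w_i^+}{\xi_i}\le\sum_i\Big(\frac{w_i^+}h+D_i\sqrt{w_i^+}\Big)\le\frac{W^+}h+D\sqrt{W^+}=W^+\Big(\frac1h+\frac1{r_+}\Big).$$

By the Cauchy–Schwarz inequality, $(W^+)^2\le(\sum_i\xi_iw_i^+)(\sum_iw_i^+/\xi_i)$. So (6.3) yields

$$r^2\ge(1+a)r_+^2,\qquad a=\frac c{1/h+1/r_+}\in(0,1].$$

By concavity, $1-(1+a)^{-1/2}\ge a/4$ on $[0,1]$. For $\Psi(r)=1/r-(\ln r)/h$, the inequality $\ln(r/r_+)\ge1-r_+/r$ therefore gives

$$\Psi(r_+)-\Psi(r)\ge\Big(\frac1{r_+}+\frac1h\Big)\Big(1-\frac{r_+}r\Big)\ge\frac c4. \tag{6.4}$$

Let $r_k=\sqrt{W(u^k)}/D$, which is nonincreasing, and let $b=chk/8$. We claim that

$$b\ge\max\{1,\ln(r_0^2/h^2)\}\quad\Longrightarrow\quad r_k\le h/b. \tag{6.5}$$

Suppose $r_k>h/b$. Summing (6.4) and multiplying by $h$, we get

$$2b\le\frac h{r_k}+\ln\frac{r_0}{r_k}<b+\ln\frac{r_0}h+\ln b.$$

Since $\ln b\le b/2$, this forces $\ln(r_0^2/h^2)>b$. The claim follows.

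Under the hypothesis of (6.5), $\xi=h/b=8/(ck)$ is an admissible level. For $q\in\Omega$, insert the points $\xi(q_i-u_i^k,\rho_i)$ in (4.2). By (6.2),

$$\xi\beta F(u^k)^T(u^k-q)\le W(u^k)+\xi^2D^2\le2\xi^2D^2.$$

Hence $G(u^k)\le16D^2/(c\beta k)$. Dropping the quadratic term in (4.2) gives $W(u^0)\le h\beta G(u^0)$, so $r_0^2/h^2\le\beta G(u^0)/(hD^2)$. This proves (6.1).

Finally, let $h=t=1$. If $\xi_i<1$, then $w_i^+\le D_i^2$. If $\xi_i=1$, then (4.5) and (6.2) give $w_i^+\le2D_i^2+\|e_i\|^2$. As $\|e\|\le\nu\|u^+-\tilde u\|\le D$, we have $r_1^2\le3$. For $k\ge9/c$ we have $b\ge9/8>\ln3$. The preceding argument, started at $u^1$, gives the last assertion. □

Taking $h=t=\lambda=1$ and $\beta L=\nu=1/\sqrt3$ gives the bound $42LD^2/k$ of Section 1.

The diameters need not be known. Any positive numbers $\rho_i$ fit the theorem, with $D_i=\rho_i/\lambda$ and $\lambda$ small enough. Only the constants are affected.

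For a structured problem, block $i$ uses only $\Omega_i$, $u_i$, $F_i(u)$, $F_i(\tilde u)$ and the fixed parameters. In a monotone game, each player can therefore choose a damping factor privately. The bound (6.1) depends on the number of players only through $L$ and $D$.

### 6.2 The Need for the Second Direction

The bound $16D^2/(c\beta k)$ is the same for all $t>0$. For $t=0$, no bound that depends only on the parameters, $L$, $D$, $G(u^0)$ and $k$ can tend to zero.

**Proposition 6.2.** *Let $t=0$, $m=1$, $\beta=1$ and $\Omega=[-1,1]\times[0,1]$. Fix $\nu\in(0,1)$, $h\in(0,1]$ and $\rho\ge0$. For every $K$ there are an affine monotone $F$ with $L\le\nu$ and a point $u^0\in\Omega$ such that the iterates of (4.1) satisfy*

$$1\le G(u^k)\le4(1+\rho^2),\qquad0\le k\le K.$$

*Proof.* Let $a=\nu/2$ and let $p>0$ be small. For $\mu\in[0,h]$ put $\varphi=(h-\mu)p/a$ and $\epsilon=\varphi+ap$. The function $(1-\epsilon)\varphi+ahp-\mu$ is positive at $\mu=0$ and negative at $\mu=h$. Let $\mu$ be a zero. Then $\mu$, $\varphi$ and $\epsilon$ are positive and $O(p)$. Choose $p$ so that $p,\epsilon\le a$, $\varphi\le h$ and $(1-\mu)^K\ge\frac12$. Define

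$$F(u)=Au+\binom0b,\qquad A=\begin{pmatrix}\epsilon&-a\\a&0\end{pmatrix},\qquad b=\frac{4(1+\rho^2)}p.$$

This mapping is monotone and $\|A\|\le\nu$.

Let $u=\theta(1,p)$ with $\frac14\le\theta\le\frac12$. Put $y=-\theta(\varphi,hp)$ and $Y=(y,\rho h)\in C(u)$. Then $-F(u)-Y=(0,-b',-\rho h)$ with $b'\ge b$. The inner product of this vector with $\xi(q-u,\rho)$ is

$$\xi\big(b'(\theta p-q_2)-\rho^2h\big).$$

Since $b'\theta p\ge1+\rho^2$, it is largest when $q_2=0$ and $\xi=h$, and in particular at $Y$. By (2.1), $Y$ is the projection in (4.1a).

The vector projected in (4.1b) is $Y-Ay=(-\mu u,\rho h)$. It lies in $C(u)$, since $(1-\mu/h)u\in\Omega$. Hence $u^+=(1-\mu)u$. Starting from $\theta=\frac12$, we keep $\theta\ge\frac14$ for $K$ iterations. At these points

$$1\le b\theta p\le F(u)^Tu\le G(u)\le b\theta p+\sqrt5\,\|Au\|\le4(1+\rho^2).\qquad\square$$

## 7 Relations to Some Existing Methods

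### 7.1 Lower Bounds

The order $LD^2/k$ is optimal among deterministic methods that access $F$ through its values. We recall the argument from [13, 14]. In sufficiently high dimension, no such method using $k$ products with $A$ and $A^T$ can guarantee $\|Ax-b\|<c_0LR/k$ for all systems with $\|A\|\le L$ and a solution of norm at most $R$. Here $c_0>0$ is an absolute constant. For $F(x,y)=(A^Ty,b-Ax)$ on a product of two balls of radius $R$, one has $G(x,y)\ge R\|Ax-b\|$.

The discrete methods of [10], with (1.2), (1.3) and a relaxation factor $\gamma\in[1,2)$, do not attain this order. Take the unit disc in $\mathbb C$, $\beta=1$, $|u^0|=\frac12$ and $F(u)=\mathrm i\omega u$ with $\omega^2=1/(2K)$. No projection is active. For every $t$, each step multiplies $|u|^2$ by

$$1-\frac{\gamma(2-\gamma)\omega^2}{1+\omega^2}\ge1-\omega^2.$$

Thus $G(u^K)=\omega|u^K|\ge1/(4\sqrt K)$. The damped methods escape this example because the shrunken set constrains the step even far from the boundary of $\Omega$. The lower bound of order $k^{-1/2}$ for stationary methods in [9] concerns iterations that act affinely on affine problems, which (4.1) does not.

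### 7.2 Earlier Ideas

For $h=t=1$, (5.1) is the extragradient method. In that case Lemma 4.2 is a variant of the descent arguments in [4, 17].

For $\rho_i=0$, $W$ is a multiple of Fukushima's regularized gap function [8]. Adding this function to the squared distance is a known device for the projection dynamics with $F$ in place of $d$ [18]. Damped test vectors occur in the line search of Iusem and Svaiter [12]. Shrinking the feasible set toward the iterate underlies the contracting-point methods for convex minimization [7]. The lifting of a convex set to a cone is borrowed from online learning [1].

The closest ancestor of Theorem 6.1 is the differential equation of Brown and von Neumann for matrix games [2], studied for monotone games in [11]. It is autonomous, and its energy obeys an inequality of the form $\dot W\le-cW^{3/2}$. Inequality (6.3) retains this behavior in discrete time with no error term, on arbitrary compact convex sets. By comparison, the discretization in [20] uses decreasing steps and gives energy $O(k^{-2/3})$, hence gap $O(k^{-1/3})$, for zero-sum games. Smoothed Frank–Wolfe steps give a last-iterate gap of order $k^{-1/2}$, up to logarithms [6].

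Coefficients chosen by feedback also appear in adaptive anchoring [16], which stores the starting point. Anchored methods have an advantage over ours: they bound a residual, and they do so on unbounded sets [5, 19].

## 8 Conclusion

The restriction on $\alpha$ in the continuous model of He and Xu cannot simply be removed, since periodic tracks appear. For the Euler scheme, it can be removed once the test vector is damped together with the correction and $t\ge1/\alpha$. On bounded sets, long steps then improve the last-iterate gap from order $k^{-1/2}$ to the optimal order $1/k$, and a stationary iteration achieves this for every positive weight on the second direction. For that iteration we have proved that the gap and the distance to $\Omega^*$ tend to zero. Whether its iterates converge to a single point when the solution is not unique remains open.
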